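\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\dyn}{\mathcal{NN}_{\mathrm{dyn}}}
\newcommand{\dec}{\mathcal{NN}_{\mathrm{dec}}}
\newcommand{\enc}{\mathcal E}
\newcommand{\cov}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}
\title[Optimal sizes for meshless Latent Dynamics Models]
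{Optimal network sizes for meshless Latent Dynamics Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Meshless Latent Dynamics Models (LDMs) approximate parameterized evolution
problems with three networks: an encoder, a latent vector field and a neural
field decoder. Under a Lipschitz embedding assumption, Tomada, Pichi and Rozza
proved that accuracy $\eps$ is attained with $O(\eps^{-N_h})$,
$O(\eps^{-(p+1)})$ and $O(\eps^{-(d+n)})$ weights, respectively. Here $N_h$ is
the number of mesh nodes, and $p$, $d$, $n$ are the parameter, space and latent
dimensions.

In this work, we lower the three exponents to $\min\{n,p\}$, $p$ and
$d+\min\{n,p+1\}$, with the same embedding assumption and latent dimension. For
weights with $O(\log(1/\eps))$ bits, we prove that the optimal total size is of
exact order $\eps^{-\gamma}/\log(1/\eps)$, where
$\gamma=\max\{d+\min\{n,p+1\},\,p\}$, with constants independent of the mesh.
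When $n\le p$, each of the three exponents is also optimal on its own. For
time-dependent input signals, the optimal size has the same form with exponent
$n+\max\{d,p+1\}$. Finally, for constant parameters, unrestricted real weights
bring the exponent down to $\gamma/2$, and we give a corresponding lower bound
for ReLU models.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Solving a time-dependent Partial Differential Equation (PDE) for many parameter
values is expensive, because each solve advances a large number $N_h$ of
unknowns. Model Order Reduction (MOR) replaces this system by a small one. In a
Latent Dynamics Model (LDM), an encoder turns the initial condition into a few
latent coordinates, a learned Ordinary Differential Equation (ODE) advances
them, and a decoder recovers the field~\cite{FFBM}. The model is meshless when
the decoder takes a spatial point as an input, as in Latent Dynamics Networks
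(LDNets)~\cite{LDNet}.

The approximation theory of meshless LDMs rests on the Universal Approximation
Theorem (UAT) of Tomada, Pichi and Rozza~\cite[Theorem~3.3]{TPR}. Assuming that
the solution has an exact Lipschitz latent representation, they approximate the
encoder, the latent velocity and the decoder uniformly on boxes. Each network
then has $O(\eps^{-D})$ weights, where $D$ is its number of inputs. In
particular, the bound for the encoder is exponential in $N_h$. The theorem
covers constant parameters, its time step is not quantified, and it does not
say how many weights are necessary.

In this work, we determine the optimal size of a meshless LDM under the same
embedding assumption. The improved upper bounds have three sources. The decoder
only has to be accurate near the latent states that are visited. The encoder
can recognize each initial state from logarithmically many nodal values,
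however fine the mesh. The dynamics network only has to be accurate after
integration in time, and this saves a full power of $1/\eps$. We then prove a
matching lower bound on the total size, valid for every depth and latent
dimension. Topological arguments show further that, when the latent dimension
is small, the work of the encoder and of the dynamics network cannot be passed
to the decoder. We also find the optimal size for time-dependent signals.

The paper is organized as follows. After a review of related results,
Section~\ref{sec:setting} introduces the problem class and the networks.
Section~\ref{sec:analysis} states and discusses the results, and
Section~\ref{sec:conclusion} lists their limitations. Auxiliary constructions
are in Appendix~\ref{app:tools} and the main proofs in
Appendix~\ref{app:proofs}.

\subsection{Related works}
The theorem of~\cite{TPR} adapts a UAT for mesh-based LDMs due to Farenga,
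Fresca, Brivio and Manzoni~\cite{FFBM}. A version with a graph decoder appears
in~\cite{LDGCN}, again with $O(\eps^{-(p+1)})$ weights for the dynamics; there,
time-dependent signals are left to future work. Passing from an approximation
of a vector field to an approximation of its flow by Gronwall's inequality is
classical; see~\cite{RDQ} for systems with inputs and~\cite{FM} for a recent
account. Our upper bound for signals follows that route, and the main addition
there is the matching lower bound. Entropy-optimal recurrent networks for a
different class, that of fading-memory systems, are studied in~\cite{PHB}.

For feedforward networks, rates governed by the intrinsic dimension of the
domain are known~\cite{NI,NL}, and they have been applied to autoencoders with
constants polynomial in the ambient dimension~\cite{LDLL}. Such results account
for our decoder exponent and, on a fixed mesh, for our encoder exponent. They do
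not give constants independent of $N_h$ or the gain for the dynamics network.
Our constructions borrow several devices. Saving a logarithm by storing all
short patterns once is the cache of Yarotsky~\cite{Y17}, an idea that goes back
to Lupanov's circuit synthesis; see also~\cite{SYZ}. We combine it with a tree
partition of the kind used in succinct data structures~\cite{GRR}, and with a
median of shifted copies as in~\cite{LSYZ}. The splitting of the latent
trajectory is a sparse-grid decomposition~\cite{BG}. The halving of exponents by
very deep networks was found in~\cite{Y18}, and we obtain it from the
memorization theorem of~\cite{VYS}.

Lower bounds by counting networks with encodable weights were developed
in~\cite{BGKP,PV,GR}. Topological obstructions, including the Borsuk--Ulam
theorem, are an established way of bounding latent \emph{dimensions} from
below~\cite{DHM,FMZ,KS}. Here such an obstruction is applied in many small cells
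at once, and the outcome is a bound on the \emph{number of weights}.

\section{Latent Dynamics Models}\label{sec:setting}
This section fixes the class of problems and the way in which models are
measured. Throughout, $\|\cdot\|$ is the maximum norm, $y_+=\max\{y,0\}$, and
$\cov(S,\rho)$ is the least number of balls of radius $\rho$ that cover $S$.

\subsection{Formal problem statement}
Let $d,n,p\ge1$. After affine changes of variables, the time interval is
$I=[0,1]$, the spatial domain satisfies $\overline\Omega\subset[0,1]^d$, and the
parameters range over a compact set $\mP\subset[0,1]^p$. The full-order solution
is a scalar field $u_h(x,t;\mu)$. As in~\cite[Section~2]{TPR}, the degrees of
freedom are the values at distinct nodes $x_1,\dots,x_{N_h}\in\overline\Omega$,
so the discrete initial condition is
$u_{0,h}(\mu)=(u_h(x_i,0;\mu))_{i\le N_h}$.

\begin{definition}[Perfect embedding with constant $L$]\label{def:class}
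Let $L\ge1$ and $K=[-L,L]^n$. We write $u_h\in\mathcal C_L$ if there are maps
\[
f:I\times K\times\mP\to\R^n,\quad \Phi:u_{0,h}(\mP)\to K,\quad
\Psi:\overline\Omega\times K\to\R,\quad z:I\times\mP\to K,
\]
all $L$-Lipschitz and bounded by $L$, such that
\[
\dot z(t;\mu)=f(t,z(t;\mu);\mu),\qquad z(0;\mu)=\Phi(u_{0,h}(\mu)),\qquad
u_h(x,t;\mu)=\Psi(x,z(t;\mu)).
\]
\end{definition}

This is the assumption of~\cite[Definition~3.1]{TPR} with a name given to its
constants: by compactness, every solution that satisfies it with latent
dimension $n$ belongs to some $\mathcal C_L$.

\subsection{Meshless models and their size}
Networks are feedforward, with activation $\sigma$ and an affine last layer.
The \emph{size} of a network is its number of nonzero weights and biases. A
\emph{model} of latent dimension $r$ is a triple of networks that defines
\begin{equation}\label{eq:model}
\begin{cases}
\dot s(t;\mu)=\dyn(t,s(t;\mu),\mu),\\
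s(0;\mu)=\enc(u_{0,h}(\mu))\in\R^r,\\
u_{\mathrm{sim}}(x,t;\mu)=\dec(x\,|\,s(t;\mu)).
\end{cases}
\end{equation}
The decoder receives the concatenation of $x$ and $s$, which is weak
conditioning in the terminology of~\cite{TPR}. The \emph{total size} is the sum
of the three sizes. The model is \emph{feedback-free} if $s$ is not an input of
$\dyn$. It is \emph{$\eps$-accurate} if the latent ODE has a solution on $I$ for
each $\mu$ and $|u_h-u_{\mathrm{sim}}|\le\eps$ on
$\overline\Omega\times I\times\mP$.

The models in~\cite[Theorem~3.3]{TPR} are feedback-free. They are integrated on
the grid $t_k=k\Delta t$, $\Delta t=1/N_{\Delta t}$, by a \emph{convergent}
quadrature formula. This means that, for every continuous $g$ on $I\times\mP$,
the error in $\int_0^{t_k}g(\tau;\mu)\,d\tau$ tends to zero with $\Delta t$,
uniformly in $k$ and $\mu$. Letting $\Delta t\to0$ shows that those models are
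$\eps$-accurate in the present sense.

\begin{definition}[Admissible activation]\label{def:sigma}
We call $\sigma$ \emph{admissible} if, for some $C$:
\begin{enumerate}[label=(A\arabic*)]
\item for every $R\ge1$, $\sigma$ is $CR^C$-Lipschitz on $[-R,R]$;
\item for every $\eta\in(0,1/2]$, some $\sigma$-network with at most $C$ neurons
and weights bounded by $\eta^{-C}$ is within $\eta$ of $y_+$ on $[-1,1]$.
\end{enumerate}
\end{definition}

We always assume that $\sigma$ is admissible. This holds for ReLU and, by
Lemma~\ref{lem:sigma}, for $\tanh$, ELU and the other activations of sigmoidal
or asymptotically affine type for which~\cite{TPR} invokes~\cite{GR}.

\begin{definition}[Encodable weights]
Given a tolerance $\eps\in(0,1/2]$ and $\kappa\ge1$, a network is
\emph{$\kappa$-encodable} if its weights and biases belong to
$\eps^\kappa\Z\cap[-\eps^{-\kappa},\eps^{-\kappa}]$.
\end{definition}

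Each weight then takes $O(\log(1/\eps))$ bits. This is the regime of the
constant-depth networks of~\cite{GR}, from which the models of~\cite{TPR} are
built. Arbitrary real weights are treated in Subsection~\ref{sub:real}.

\section{Theoretical analysis of the model size}\label{sec:analysis}
We first state the improved UAT and then its converse. Afterwards we turn to
time-dependent signals and to real weights. We use the notation
\[
m=\min\{n,p+1\},\qquad m_0=\min\{n,p\},\qquad
\gamma=\max\{d+m,\,p\},\qquad \Lambda=\log(1/\eps).
\]

\subsection{Universal Approximation Theorem with optimal rates}

\begin{theorem}[Upper bounds]\label{thm:upper}
There are $C$ and $\kappa$, depending only on $d,n,p,L,\sigma$, with the
following property. For every $u_h\in\mathcal C_L$ and $\eps\in(0,1/2]$, there is
an $\eps$-accurate feedback-free model of latent dimension $n$, made of
$\kappa$-encodable networks of depth at most $\kappa$, in which:
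\begin{itemize}
\item the decoder has size at most $C\eps^{-(d+m)}/\Lambda$;
\item the encoder has size at most $C\eps^{-m_0}\Lambda$, and at most
$C\eps^{-m_0}/\Lambda$ if $C$ and $\kappa$ are allowed to depend on $N_h$;
\item the dynamics network has size at most $C\eps^{-p}/\Lambda$ if $p\ge2$, and
at most $C\eps^{-1}\Lambda$ if $p=1$.
\end{itemize}
In particular, the total size is at most $C\eps^{-\gamma}/\Lambda$, with $C$
independent of the mesh. The error at the grid times remains at most $\eps$ for
every convergent quadrature formula with sufficiently small $\Delta t$. For the
explicit Euler method, it does so whenever $N_{\Delta t}$ is a multiple of a
certain integer $N_*\le C/\eps$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its main point concerns the dynamics.
The velocity $\dot z$ is a Lipschitz function of $p+1$ variables, and in general
it cannot be approximated uniformly at the stated cost. Its time integral,
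however, has bounded mixed derivatives in $t$ and $\mu$. Fine details in $\mu$
therefore change slowly in time and need few time samples. We approximate this
integral and take a difference quotient of the result as $\dyn$. The network
need not be close to $\dot z$ pointwise, but its errors cancel on integration.

\begin{remark}[Stability under latent perturbations]\label{rmk:stable}
As pointed out in~\cite[Appendix~B]{TPR}, the approximation result used there
gives no control of the Lipschitz constant of the decoder. The decoder of
Theorem~\ref{thm:upper} satisfies
\[
\bigl|u_h(x,t;\mu)-\dec(x\,|\,s(t;\mu)+\Delta s)\bigr|\le\eps+C\|\Delta s\|
\qquad\text{for }\|\Delta s\|\le\tfrac12,
\]
with $C$ independent of $\eps$ and of the mesh; see~\eqref{eq:decoder}.
\end{remark}

\subsection{Lower bounds}
In all lower bounds, $\Omega=(0,1)^d$ and $\mP=[0,1]^p$, unless $\mP$ is a set
of signals. The nodes are arbitrary.

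\begin{theorem}[Lower bounds]\label{thm:lower}
There is $L_0$ such that, given $\kappa$ and $r$, there are $c,\eps_0>0$ with
the following property. For $L\ge L_0$ and $\eps\le\eps_0$, each statement below
holds for some $u_h\in\mathcal C_L$ and all its $\eps$-accurate models of latent
dimension $r$.
\begin{enumerate}[label=(\alph*)]
\item If the three networks are $\kappa$-encodable, the total size is at least
$c\eps^{-\gamma}/\Lambda$. Here $c$, $\eps_0$ and $u_h$ do not depend on $r$.
\item If the decoder is $\kappa$-encodable with depth at most $\kappa$, and
$\|s\|\le\eps^{-\kappa}$ along the trajectories, the decoder has size at least
$c\eps^{-(d+m)}/\Lambda$.
\item If $r\le p$, the model is feedback-free and $\dyn$ is $\kappa$-encodable,
then $\dyn$ has size at least $c\eps^{-p}/\Lambda$.
\item If $r\le2m_0$, $N_h\ge3m_0+4$ and $\enc$ is $\kappa$-encodable, then
$\enc$ has size at least $c\eps^{-m_0}/\Lambda$.
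\end{enumerate}
The constants $L_0,c,\eps_0$ depend on the mesh only in \textup{(d)}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By (a), the optimal total size is
$\Theta(\eps^{-\gamma}/\Lambda)$, and it cannot be reduced by feedback, by depth
or by a larger latent space. The examples for (a)--(c) have zero initial
condition, so these bounds also apply to encoder-free models such as LDNets. In
(b)--(d), the sizes of the other two networks are unrestricted. Taking $r=n\le p$
shows that each exponent in Theorem~\ref{thm:upper} is optimal on its own.

\begin{remark}[A threshold in the latent dimension]
The condition $r\le p$ in (c) is exact for fixed initial conditions. Suppose
that $z(0;\mu)$ does not depend on $\mu$, and take $r=p+1$, $\dot s=(1,\mu)$,
$s(0)=0$. Then $s=(t,t\mu)$, and since $\dot z$ is $L^2$-Lipschitz,
\[
\|z(t;\mu)-z(t';\mu')\|\le L|t-t'|+L^2t\|\mu-\mu'\|
\le3L^2\|s(t;\mu)-s(t';\mu')\|.
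\]
Thus $u_h$ is a Lipschitz function of $(x,s)$, and Lemma~\ref{lem:lookup} gives
a decoder of size $O(\eps^{-(d+p+1)}/\Lambda)$. One more latent coordinate
therefore allows a dynamics network of bounded size, possibly at the price of a
larger decoder.
\end{remark}

\subsection{Time-dependent signals}
Now let $\mP$ be the set of $L$-Lipschitz signals $\mu:I\to[0,1]^p$. The class
$\mathcal C_L^{\mathrm{sig}}$ is defined as in Definition~\ref{def:class}, with
two changes: $f$ is defined on $I\times K\times[0,1]^p$ and evaluated at
$\mu(t)$, and no Lipschitz condition is imposed on $z$. In~\eqref{eq:model}, the
dynamics network receives $\mu(t)$.

\begin{theorem}[Optimal size for signals]\label{thm:signals}
Let $\gamma'=n+\max\{d,p+1\}$. There are $C,\kappa$, depending only on
$d,n,p,L,\sigma$, such that, for $\eps\in(0,1/2]$, every
$u_h\in\mathcal C_L^{\mathrm{sig}}$ has an $\eps$-accurate model of latent
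dimension $n$ with $\kappa$-encodable networks of depth at most $\kappa$. Its
decoder, encoder and dynamics network have sizes at most
\[
C\eps^{-(d+n)}/\Lambda,\qquad C\eps^{-n}\Lambda,\qquad
C\eps^{-(n+p+1)}/\Lambda,
\]
and the error bound persists under the explicit Euler method for all
$\Delta t\le\eps/C$. The total size is $O(\eps^{-\gamma'}/\Lambda)$.

Conversely, let $L\ge L_0(d,n,p)$ and let $\kappa$ be given. There is $c>0$ such
that, for all small $\eps$, some $u_h\in\mathcal C_L^{\mathrm{sig}}$ with zero
initial condition requires total size at least $c\eps^{-\gamma'}/\Lambda$ in
every $\eps$-accurate model with $\kappa$-encodable networks, whatever its depth
and latent dimension.
\end{theorem}

Here time does cost a full dimension. A signal can adapt to the oscillations of
an error in the vector field, so that they accumulate instead of cancelling.
The proof in Appendix~\ref{app:signals} constructs such signals.

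\subsection{Unrestricted real weights}\label{sub:real}
We return to constant parameters. Very deep networks can store many bits in one
real weight~\cite{Y18,VYS}, and the construction behind
Theorem~\ref{thm:upper} benefits from this in full.

\begin{proposition}[Real weights]\label{prop:real}
Allow arbitrary depths and real weights.
\begin{enumerate}[label=(\alph*)]
\item On a fixed mesh, every $u_h\in\mathcal C_L$ has an $\eps$-accurate
feedback-free model of latent dimension $n$ and total size
$O(\eps^{-\gamma/2}\Lambda^{1/2})$. The statements of Theorem~\ref{thm:upper} on
time stepping hold for it.
\item Let $\sigma$ be the ReLU, $L\ge L_0$ and $\kappa\ge2$. There is $c>0$ such
that, for all small $\eps$, some $u_h\in\mathcal C_L$ requires total size at
least $c\eps^{-\gamma/2}\Lambda^{-1/2}$ in every feedback-free model that has
error at most $\eps$ at the grid times of an explicit Euler scheme with
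$\eps^{-1}\le N_{\Delta t}\le\eps^{-\kappa}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:real}.

\subsection{Comparison with existing bounds}
Table~\ref{tab} compares the results for encodable weights and latent dimension
$n$. As an illustration, take $d=2$, $n=25$ and $p=1$, the dimensions of the
Navier--Stokes test in~\cite{TPR}. The exponents of the decoder, encoder and
dynamics network fall from $(27,N_h,2)$ to $(4,1,1)$.

\begin{table}[ht]
\caption{Orders of the network sizes.}\label{tab}
\centering
\begin{tabular}{l|c|c|c}
 & \cite[Theorem~3.3]{TPR} & This work & Sharp up to constants\\
\midrule
Decoder & $\eps^{-(d+n)}$ & $\eps^{-(d+m)}/\Lambda$ & all $d,n,p$\\
Encoder, fixed mesh & $\eps^{-N_h}$ & $\eps^{-m_0}/\Lambda$
 & $n\le2p$, $N_h\ge3m_0+4$\\
Dynamics, $p\ge2$ & $\eps^{-(p+1)}$ & $\eps^{-p}/\Lambda$ & $n\le p$\\
Total & $\eps^{-\max\{d+n,\,N_h,\,p+1\}}$ & $\eps^{-\gamma}/\Lambda$
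 & all $d,n,p$\\
Total, signals & not covered & $\eps^{-\gamma'}/\Lambda$ & all $d,n,p$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and future perspectives}\label{sec:conclusion}
We have determined, up to constant factors, how many encodable weights a
meshless LDM needs under the perfect embedding assumption, both for constant
parameters and for Lipschitz signals. The answer depends on the mesh only
through the constant $L$.

Some gaps remain for the individual networks. The mesh-independent encoder, and
the dynamics network when $p=1$, exceed the lower bounds by a factor
$\Lambda^2$. We do not claim that the dynamics network is optimal for $n>p$, or
the encoder for $n>2p$. None of these gaps affects the total size.

The lower bounds are worst-case statements about a Lipschitz class. Their
decoder examples oscillate at the spatial scale $\eps$, so a smooth problem, or
one confined to a fixed finite element space, may be cheaper. The upper bounds
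assert existence and say nothing about training. Natural next steps are smoother
embeddings, and smoother signals, for which the cost of time could lie between
the two cases found here.

\begin{thebibliography}{99}\footnotesize
\bibitem{BGKP} H.~B\"olcskei, P.~Grohs, G.~Kutyniok, P.~Petersen, Optimal
approximation with sparsely connected deep neural networks, \emph{SIAM J. Math.
Data Sci.} 1 (2019).
\bibitem{BG} H.-J.~Bungartz, M.~Griebel, Sparse grids, \emph{Acta Numer.} 13
(2004).
\bibitem{DHM} R.~DeVore, R.~Howard, C.~Micchelli, Optimal nonlinear
approximation, \emph{Manuscripta Math.} 63 (1989).
\bibitem{FFBM} N.~Farenga, S.~Fresca, S.~Brivio, A.~Manzoni, On latent dynamics
learning in nonlinear reduced order modeling, arXiv:2408.15183.
\bibitem{FM} N.~Farenga, A.~Manzoni, Learning to evolve by matching velocities,
arXiv:2611.00448.
\bibitem{FMZ} N.~R.~Franco, A.~Manzoni, P.~Zunino, A deep learning approach to
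reduced order modelling of parameter dependent partial differential equations,
arXiv:2103.06183.
\bibitem{GRR} R.~Geary, R.~Raman, V.~Raman, Succinct ordinal trees with
level-ancestor queries, \emph{ACM Trans. Algorithms} 2 (2006).
\bibitem{GR} I.~G\"uhring, M.~Raslan, Approximation rates for neural networks
with encodable weights in smoothness spaces, \emph{Neural Netw.} 134 (2021).
\bibitem{KS} M.~D.~Kvalheim, E.~D.~Sontag, Autoencoding dynamics: topological
limitations and capabilities, arXiv:2511.04807.
\bibitem{LDLL} H.~Liu, B.~Dahal, R.~Lai, W.~Liao, Generalization error
guaranteed auto-encoder-based nonlinear model reduction for operator learning,
arXiv:2401.10490.
\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, S.~Zhang, Deep network approximation for
smooth functions, \emph{SIAM J. Math. Anal.} 53 (2021).
\bibitem{Mat02} J.~Matou\v sek, \emph{Lectures on Discrete Geometry}, Springer,
2002.
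\bibitem{Mat03} J.~Matou\v sek, \emph{Using the Borsuk--Ulam Theorem}, Springer,
2003.
\bibitem{NL} T.~Nagler, S.~Langer, Optimal neural network approximation of
smooth compositional functions on sets with low intrinsic dimension,
arXiv:2602.03539.
\bibitem{NI} R.~Nakada, M.~Imaizumi, Adaptive approximation and generalization
of deep neural network with intrinsic dimensionality, \emph{J. Mach. Learn.
Res.} 21 (2020).
\bibitem{PHB} Y.~Pan, C.~Hutter, H.~B\"olcskei, Metric-entropy limits on the
approximation of nonlinear dynamical systems, arXiv:2407.01250.
\bibitem{PV} P.~Petersen, F.~Voigtlaender, Optimal approximation of piecewise
smooth functions using deep ReLU neural networks, \emph{Neural Netw.} 108
(2018).
\bibitem{RDQ} F.~Regazzoni, L.~Ded\`e, A.~Quarteroni, Machine learning for fast
and reliable solution of time-dependent differential equations, \emph{J. Comput.
Phys.} 397 (2019).
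\bibitem{LDNet} F.~Regazzoni, S.~Pagani, M.~Salvador, L.~Ded\`e, A.~Quarteroni,
Learning the intrinsic dynamics of spatio-temporal processes through Latent
Dynamics Networks, \emph{Nat. Commun.} 15 (2024).
\bibitem{SYZ} Z.~Shen, H.~Yang, S.~Zhang, Optimal approximation rate of ReLU
networks in terms of width and depth, \emph{J. Math. Pures Appl.} 157 (2022).
\bibitem{LDGCN} L.~Tomada, F.~Pichi, G.~Rozza, Latent Dynamics Graph
Convolutional Networks for model order reduction of parameterized time-dependent
PDEs, arXiv:2601.11259.
\bibitem{TPR} L.~Tomada, F.~Pichi, G.~Rozza, Meshless Latent Dynamics Models for
Model Order Reduction of time-dependent Partial Differential Equations,
arXiv:2610.41043.
\bibitem{Tsy} A.~B.~Tsybakov, \emph{Introduction to Nonparametric Estimation},
Springer, 2009.
\bibitem{VYS} G.~Vardi, G.~Yehudai, O.~Shamir, On the optimal memorization power
of ReLU neural networks, ICLR 2022, arXiv:2110.03187.
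\bibitem{Y17} D.~Yarotsky, Error bounds for approximations with deep ReLU
networks, \emph{Neural Netw.} 94 (2017).
\bibitem{Y18} D.~Yarotsky, Optimal approximation of continuous functions by very
deep ReLU networks, COLT 2018.
\end{thebibliography}

\appendix
\section{Methodological details}\label{app:tools}
We build all approximations as \emph{circuits}: acyclic networks whose neurons
apply either $y_+$ or the identity, and whose connections may skip layers. Since
$y=y_+-(-y)_+$, a circuit of depth $B$ can be rewritten as a layered ReLU
network whose size is larger by a factor $O(B)$. Absolute values, and medians of
a bounded number of values, are computed by circuits of bounded size. Lipschitz
maps are extended componentwise to the whole space, with the same Lipschitz
constant and the same bound, by McShane's formula followed by truncation.
Constants $C,c>0$ may change from line to line.

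\subsection{Changing the activation}

\begin{lemma}\label{lem:sigma}
Let $\sigma$ satisfy \textup{(A1)} and be $C^3$ near a point $y_0$ with
$\sigma''(y_0)\ne0$. Suppose that a finite linear combination $H$ of translates
of $\sigma$ and a constant satisfies $|H(y)-\ind_{y>0}|\le C|y|^{-c}$ for
$|y|\ge1$, where $0<c\le1$. Then $\sigma$ is admissible.
\end{lemma}
For $\tanh$, the function $H$ is an affine function of $\sigma(y)$. For ELU and
softplus, it is an affine function of $\sigma(y+1)-\sigma(y)$.

\begin{proof}
For $\lambda\ge1$ and $|y|\le1$, we have $|yH(\lambda y)-y_+|\le C\lambda^{-c}$.
Choose $y_1$ near $y_0$ with $\sigma'(y_1)\ne0$. Uniformly for bounded $y$,
Taylor's formula gives
\[
\frac{\sigma(y_1+y/\lambda)-\sigma(y_1)}{\lambda^{-1}\sigma'(y_1)}
=y+O(\lambda^{-1}),\qquad
\frac{\sigma(y_0+y/\lambda)-2\sigma(y_0)+\sigma(y_0-y/\lambda)}
{\lambda^{-2}\sigma''(y_0)}=y^2+O(\lambda^{-1}).
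\]
One hidden layer thus approximates $y$ and computes the bounded quantity
$H(\lambda y)$. A second one multiplies them, through $4vw=(v+w)^2-(v-w)^2$.
Take for $\lambda$ a large power of $1/\eta$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $G$ be a circuit of depth at most $B$ whose size and weights are at most
$\eps^{-B}$. For every $\kappa\ge\kappa_0(B,\sigma)$, there is a
$\kappa$-encodable $\sigma$-network of depth at most $\kappa$ that is within
$\eps^B$ of $G$ on $\{\|y\|\le B\}$. Its size is at most $C(B,\sigma)$ times that
of $G$.
\end{lemma}
\begin{proof}
Put $G$ in layered form and delete unused neurons. Each affine layer is
$\eps^{-C}$-Lipschitz, so all pre-activations are bounded by some $R=\eps^{-C}$.
Replace each ReLU by $2R\varrho_\eta(\cdot/2R)$, where $\varrho_\eta$ is the
network in (A2). After merging consecutive affine maps, the size and depth have
grown by bounded factors. By induction on the layers, if $\eta$ is a large
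enough power of $\eps$, the new pre-activations lie in $[-2R,2R]$ and differ
from the old ones by at most $\eps^{-C}\eta\le\eps^B/2$.

The new network has bounded depth, and size and weights at most $\eps^{-C}$. By
(A1) and another induction on the layers, changing each nonzero weight by at
most $\eps^\kappa$ changes the output by at most $\eps^{\kappa-C'}$, with $C'$
independent of $\kappa$. Round the weights to $\eps^\kappa\Z$. No constant
involves the number of inputs.
\end{proof}

\subsection{Approximation near a set with few dyadic cubes}
Fix a dimension $D$ and $\delta=2^{-J}$, $J\ge1$, and let $\theta=1/(4D+2)$.
Call $y\in\R^D$ \emph{good} if each coordinate is at distance at least
$\theta\delta$ from $\delta\Z$. For a box $Q=\prod_i[a_i,b_i)$ with endpoints in
$\delta\Z$ and a good point $y$,
\begin{equation}\label{eq:indicator}
\ind_Q(y)=\Bigl(1-\frac1{\theta\delta}\sum_{i=1}^D
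\bigl((a_i-y_i)_++(y_i-b_i)_+\bigr)\Bigr)_+ .
\end{equation}

\begin{lemma}[Median of shifts]\label{lem:median}
Let $G^{\mathrm{med}}(y)$ be the median of the values of $G$ at the points
$y+2l\theta\delta(1,\dots,1)$, $0\le l\le2D$. If $|G-v|\le e$ at those of these
points that are good, then $|G^{\mathrm{med}}(y)-v|\le e$.
\end{lemma}
\begin{proof}
Modulo $\delta$, the shifts of one coordinate are equally spaced at distance
$2\theta\delta$, and the excluded set is an open arc of that length. Each
coordinate therefore spoils at most one shift. At least $D+1$ of the $2D+1$
points are good.
\end{proof}

\begin{lemma}\label{lem:lookup}
Let $B\ge1$ be an integer, let $\emptyset\ne S\subset[-B,B]^D$, and let
$g:S\to\R$ be $B$-Lipschitz and bounded by $B$. Suppose that $M\ge2^J$ and
$\sum_{j=0}^J\cov(S,2^{-j})\le M$. There is a circuit $G$ of depth at most $C$,
size at most $CM/J$ and weights at most $C2^J$ such that
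\begin{equation}\label{eq:lookup}
|G(y)-g(y')|\le C(\delta+\|y-y'\|)\qquad\text{for }\|y\|\le B+1,\ y'\in S.
\end{equation}
Here $C$ depends only on $B$ and $D$.
\end{lemma}

The hypothesis controls $S$ at every scale above $\delta$. This is what permits
the factor $1/J$; compare~\cite[Section~3]{NL}, where one scale is controlled.

\begin{proof}
\step{Step 1: a dyadic forest}
Extend $g$ to $\R^D$. For a half-open dyadic cube $Q$, let $\ell_Q$ be its side
and $y_Q$ its lower corner. Let $\mathcal T$ consist of the unit cubes tiling
$[-B-1,B+2)^D$, called roots, and of their dyadic subcubes $Q$ with
$\ell_Q\ge\delta$ and $\dist(Q,S)\le\ell_Q$. The parent $\hat Q$ of a non-root
cube $Q\in\mathcal T$ is in $\mathcal T$, and $|\mathcal T|\le CM$.

Let $Q(y)$ be the smallest cube of $\mathcal T$ containing $y$. Either it has
side $\delta$, or its child containing $y$ is not in $\mathcal T$. Hence
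$\ell_{Q(y)}\le\delta+2\dist(y,S)$. With
$v_Q=\ell_Q\lfloor g(y_Q)/\ell_Q\rfloor$, we obtain
\begin{equation}\label{eq:vQ}
|v_{Q(y)}-g(y)|\le C(\delta+\dist(y,S)).
\end{equation}
Moreover $v_Q-v_{\hat Q}=a_Q\ell_Q$, where $a_Q$ is an integer with
$|a_Q|\le B+3$.

\step{Step 2: blocks and types}
Fix an integer $b\ge1$ and visit the cubes from the finest level to the
coarsest. Mark the current cube $R$ if it is a root, or if at least $b$ cubes of
$\mathcal T$ contained in $R$, counting $R$, are still unassigned. When $R$ is
marked, assign all the unassigned cubes it contains to its \emph{block}. Each
cube ends up in the block of the smallest marked cube containing it, so blocks
are subtrees. Each child of $R$ contributes fewer than $b$ cubes, so a block has
at most $2^Db$ cubes. There are at most $C+CM/b$ blocks.

The \emph{type} of a marked cube $R$ consists of $\ell_R$ and the pairs
$(Q-y_R,a_Q)$ for the cubes $Q\ne R$ in its block. Given $\ell_R$, the type is
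determined by a depth-first traversal that records which children of each cube
lie in the block, together with their integers $a_Q$. So there are at most
$(J+1)C_1^b$ types, where $C_1=C_1(B,D)\ge2$. Choose
$b=\lceil J/(2\log_2C_1)\rceil$. There are then $O(M/J)$ blocks and
$O(J2^{J/2})$ types. Number the types consecutively, and let $\tau_R$ be the
number of the type of $R$.

\step{Step 3: the circuit}
Let $y$ be good, and let $R(y)$ be the smallest marked cube containing it. Put
$w_R=(y_R,v_R,\tau_R)$. Let $R^+$ be the smallest marked cube strictly
containing $R$, with $w_{R^+}=0$ for roots. Telescoping gives
\[
w_{R(y)}=\sum_{R\text{ marked}}(w_R-w_{R^+})\ind_R(y).
\]
By~\eqref{eq:indicator}, this vector is computed with bounded depth and size
$O(M/J)$. The cubes in the block of $R(y)$ that contain $y$ form the chain from
$R(y)$ to $Q(y)$. Therefore
\[
v_{Q(y)}=v_{R(y)}+\sum_\tau\ \sum_{(Q',a)\text{ in type }\tau}
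a\,\ell_{Q'}\,\ind_{\{\tau_{R(y)}=\tau\}}\,\ind_{Q'}(y-y_{R(y)}).
\]
The point $y-y_{R(y)}$ is good. Each product of indicators is obtained by
subtracting $|\tau_{R(y)}-\tau|$ inside the outer bracket
of~\eqref{eq:indicator}. This stage has size $O(J^22^{J/2})=O(M/J)$.

We have computed $v_{Q(y)}$ at all good points, with weights $O(2^J)$. Now
\eqref{eq:vQ}, the Lipschitz bound on $g$ and Lemma~\ref{lem:median}
give~\eqref{eq:lookup}.
\end{proof}

\subsection{Counting networks}

\begin{lemma}\label{lem:count}
Let $W\ge1$. The $\kappa$-encodable networks of size at most $W$, with $D$ inputs
and $D'$ outputs, realize at most $((D+D'+W)/\eps)^{CW}$ functions, where
$C=C(\kappa)$. For zero initial conditions, the models of total size at most $W$
with $\kappa$-encodable networks realize at most $(W/\eps)^{CW}$ functions
$u_{\mathrm{sim}}$, over all latent dimensions, where $C=C(\kappa,d,p)$.
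\end{lemma}
\begin{proof}
Repeatedly delete hidden neurons that have no nonzero outgoing weight. At most
$W$ remain. The function is determined by the list of nonzero weights and
biases. Each entry consists of one or two neuron labels and one of at most
$3\eps^{-2\kappa}$ values. For the second claim, first delete the inputs of the
encoder, which vanish, and the latent coordinates read by neither $\dyn$ nor
$\dec$. At most $W$ latent coordinates remain.
\end{proof}

We use the lemma as follows. Suppose that $D$, $D'$ and $M$ are at most
$\eps^{-C}$, and that at least $2^{cM}$ different functions must be realized.
Then $W\ge c'M/\Lambda$.

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of the Universal Approximation Theorem}\label{app:upper}
We construct the decoder, the encoder and an approximation of the latent
displacement. We then derive the dynamics network and collect the errors.

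\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta=2^{-J}$ be comparable to $\eps$, so that $J\asymp\Lambda$. The ratio
$\delta/\eps$ is fixed in Step~5, and the constants in the error estimates do
not depend on it.

\step{Step 1: decoder}
The set $z(I\times\mP)$ lies in $K$ and is a Lipschitz image of a subset of
$[0,1]^{p+1}$. Hence $S=\overline\Omega\times z(I\times\mP)$ satisfies
$\cov(S,\rho)\le C\rho^{-(d+m)}$ for $\rho\le1$. Lemmas~\ref{lem:lookup}
and~\ref{lem:transfer} give a decoder of size $O(\delta^{-(d+m)}/J)$ with
\begin{equation}\label{eq:decoder}
|\dec(x\,|\,s)-u_h(x,t;\mu)|\le C(\delta+\|s-z(t;\mu)\|)
\qquad\text{if }\|s-z(t;\mu)\|\le1.
\end{equation}

\step{Step 2: encoder}
Let $Z_0=z(0;\mP)$. As in Step~1, $\cov(Z_0,\rho)\le C\rho^{-m_0}$. Put
$U(\zeta)=(\Psi(x_i,\zeta))_{i\le N_h}$. Then $U(z(0;\mu))=u_{0,h}(\mu)$, and
$\Phi\circ U$ is the identity on $Z_0$. Consequently
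\begin{equation}\label{eq:bilip}
L^{-1}\|\zeta-\zeta'\|\le\|U(\zeta)-U(\zeta')\|\le L\|\zeta-\zeta'\|
\qquad\text{for }\zeta,\zeta'\in Z_0.
\end{equation}
If constants may depend on $N_h$, apply Lemma~\ref{lem:lookup} to the components
of $\Phi$ on $U(Z_0)$. This gives error $C\delta$ with size
$O(\delta^{-m_0}/J)$.

For the mesh-independent bound, let $X$ be a maximal $\delta$-separated subset
of $Z_0$, so that $|X|\le C\delta^{-m_0}$. We claim that each $a\in X$ has a set
$\mathcal I_a$ of at most $CJ$ node indices such that
\begin{equation}\label{eq:sensors}
\max_{i\in\mathcal I_a}|U_i(\zeta)-U_i(a)|\ge\frac{\|\zeta-a\|}{4L}
\qquad\text{for }\zeta\in Z_0,\ \|\zeta-a\|\ge\delta.
\end{equation}
There are $O(J)$ radii $\rho=2^l\delta\le2L$ with $l\ge0$. For each of them, the
annulus $\{\zeta\in Z_0:\rho\le\|\zeta-a\|\le2\rho\}$ contains a
$\rho/(2L^2)$-net of at most $C(n,L)$ points, by comparison of volumes in $\R^n$.
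For each net point $\zeta'$, use~\eqref{eq:bilip} to choose $i$ with
$|U_i(\zeta')-U_i(a)|\ge\rho/L$, and put $i$ in $\mathcal I_a$. If $\zeta$ lies
in the annulus and within $\rho/(2L^2)$ of $\zeta'$, then
$|U_i(\zeta)-U_i(a)|\ge\rho/(2L)$. This proves~\eqref{eq:sensors}.

For $v\in\R^{N_h}$, define
\[
b_a(v)=\Bigl(1-\frac1\delta\sum_{i\in\mathcal I_a}
\bigl(|v_i-U_i(a)|-L\delta\bigr)_+\Bigr)_+ .
\]
Let $v=U(\zeta)$ with $\zeta\in Z_0$. By~\eqref{eq:bilip}, $b_a(v)=1$ if
$\|\zeta-a\|\le\delta$. By~\eqref{eq:sensors}, $b_a(v)=0$ if
$\|\zeta-a\|\ge4L(L+1)\delta$. Since $X$ is maximal and separated,
\[
1\le\sum_{a\in X}b_a(v)\le C,\qquad
\Bigl\|\frac{\sum_ab_a(v)\,a}{\sum_ab_a(v)}-\zeta\Bigr\|\le C\delta.
\]
The two sums are computed by a circuit of bounded depth and size $O(J|X|)$. The
quotient is computed within $\delta$ from piecewise linear interpolants of $1/w$
and $w^2$ on fixed intervals, at an extra cost $O(1/\delta)$. With either
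construction, Lemma~\ref{lem:transfer} gives an encoder of the stated size with
\begin{equation}\label{eq:encoder}
\|\enc(u_{0,h}(\mu))-z(0;\mu)\|\le C\delta.
\end{equation}

\step{Step 3: latent displacement}
The map $F(t,\mu)=f(t,z(t;\mu);\mu)$ is $L^2$-Lipschitz and bounded by $L$.
Extend it to $\R^{1+p}$ and put $Z(t,\mu)=\int_0^tF(\tau,\mu)\,d\tau$. On
$I\times\mP$ we have $Z(t,\mu)=z(t;\mu)-z(0;\mu)$. We approximate $Z$ for
$t\in[0,2]$, one component at a time.

For $0\le k\le J$, let $\pi_k\mu=2^{-k}\lfloor2^k\mu\rfloor$ and
$\Gamma_k=2^{-k}\Z^p\cap[0,2)^p$. For $\nu\in\Gamma_k$, set
\[
Y_0(t,\nu)=Z(t,\nu),\qquad Y_k(t,\nu)=Z(t,\nu)-Z(t,\pi_{k-1}\nu)\quad(k\ge1).
\]
Then $|Y_k|+|\partial_tY_k|\le C2^{-k}$, and for $\mu\in[0,2)^p$,
\begin{equation}\label{eq:levels}
\sum_{k=0}^JY_k(t,\pi_k\mu)=Z(t,\pi_J\mu)=Z(t,\mu)+O(\delta).
\end{equation}
Define $g_k$ on $S_k=[0,2^{1-k}]\times\Gamma_k$ by
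$g_k(2^{-k}t,\nu)=Y_k(t,\nu)$. This function is $C$-Lipschitz, uniformly in $k$.
For two points with the same $\nu$, this is the bound on $\partial_tY_k$. Two
points with different $\nu$ are at least $2^{-k}$ apart, while
$|g_k|\le C2^{-k}$. Furthermore,
\[
\cov(S_k,2^{-j})\le C2^{jp}\quad(j\le k),\qquad
\cov(S_k,2^{-j})\le C2^{kp+j-k}\quad(j\ge k).
\]
Choose
\[
J_k=J+\lceil(J-k)/2\rceil\quad\text{if }p\ge2,\qquad
J_k=J+\lceil\log_2(J+1)\rceil\quad\text{if }p=1.
\]
In both cases $\sum_k2^{-J_k}\le C\delta$. Apply Lemma~\ref{lem:lookup} to $g_k$
with $J_k$ in place of $J$ and with $M_k=C2^{k(p-1)+J_k}$. It gives a circuit
$G_k$ of size $O(M_k/J)$ with error $C2^{-J_k}$ on $S_k$. For $p\ge2$, the sizes
add up to at most
\[
\frac CJ\,2^{Jp}\sum_{k=0}^J2^{-(J-k)(p-3/2)}\le\frac{C2^{Jp}}J.
\]
For $p=1$ we have $M_k\le CJ2^J$, and they add up to $O(J2^J)$.

If $\mu\in[0,2)^p$ is good at scale $\delta$, each coordinate of $\pi_k\mu$ is a
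combination of $O(2^k)$ indicators of intervals, computed as
in~\eqref{eq:indicator}. All these roundings together cost $O(2^J)$, which is
within the preceding bounds. By~\eqref{eq:levels}, the circuit
$\sum_kG_k(2^{-k}t,\pi_k\mu)$ is within $C\delta$ of $Z(t,\mu)$ for good $\mu$.
Lemma~\ref{lem:median}, applied in the variable $\mu$, gives a circuit $G$ of
bounded depth and the same order of size such that
\begin{equation}\label{eq:G}
\|G-Z\|\le C\delta\qquad\text{on }[0,2]\times[0,1]^p.
\end{equation}

\step{Step 4: dynamics network}
Set $V(t,\mu)=(G(t+\delta,\mu)-G(t,\mu))/\delta$. For $t\in I$,
\[
\int_0^tV(\tau,\mu)\,d\tau
=\frac1\delta\int_0^\delta\bigl(G(t+\tau,\mu)-G(\tau,\mu)\bigr)\,d\tau.
\]
If $\Delta t=\delta/q$ with $q$ a positive integer, the Euler sums telescope in
the same way:
\[
\Delta t\sum_{j=0}^{k-1}V(t_j,\mu)
=\frac1q\sum_{j=0}^{q-1}\bigl(G(t_k+t_j,\mu)-G(t_j,\mu)\bigr).
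\]
The map $Z$ is $L$-Lipschitz in time and vanishes at $t=0$. By~\eqref{eq:G}, the
two right-hand sides are within $C\delta$ of $Z(t,\mu)$ and $Z(t_k,\mu)$,
respectively. Lemma~\ref{lem:transfer} gives a network $\dyn$ of the stated size
within $\delta$ of $V$. Replacing $V$ by $\dyn$ changes the integrals and the
sums by at most $\delta$.

\step{Step 5: total error}
By~\eqref{eq:encoder} and Step~4, the latent error is at most $C\delta$. This
holds in continuous time, and for the Euler method when $N_{\Delta t}$ is a
multiple of $N_*=2^J$. By~\eqref{eq:decoder}, the error in the field is also at
most $C\delta$. Take the least $J\ge1$ for which both bounds are at most
$\eps/2$. A convergent quadrature formula adds a latent error that tends to zero
uniformly, so~\eqref{eq:decoder} covers it for small $\Delta t$. The same
estimate gives Remark~\ref{rmk:stable}. The bound on the total size follows
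because $\gamma\ge m_0+1\ge2$.
\end{proof}

\subsection{Proof of the lower bounds}\label{app:lower}
We use two theorems from topology~\cite[Theorems~2.1.1 and~5.1.1]{Mat03}.
\begin{itemize}
\item \emph{Borsuk--Ulam.} Every continuous map from the boundary of
$[-1,1]^{p+1}$ to $\R^p$ takes the same value at some pair of points $y,-y$.
\item \emph{Van Kampen--Flores.} Every continuous map from the $k$-skeleton of
the simplex with $2k+3$ vertices to $\R^{2k}$ takes the same value at two points
that lie in disjoint faces.
\end{itemize}
In the second statement the faces can be enlarged to disjoint faces of dimension
exactly $k$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In Steps 1--4, let $\rho=5\eps$. The cubes in each packing have disjoint
interiors.

\step{Step 1: a family of decoders}
Take $z(t;\mu)=t(1,\mu_1,\dots,\mu_{m-1},0,\dots,0)$, $f=\dot z$ and $\Phi=0$.
The vector $\bar z$ of the first $m$ coordinates takes every value in
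$\Theta=[\frac12,1]\times[0,\frac12]^{m-1}$. Pack $\overline\Omega\times\Theta$
with $M\asymp\rho^{-(d+m)}$ cubes of radius $\rho$, whose centers
$(\xi_i,\zeta_j)$ form a product grid. For $\omega\in\{0,1\}^M$, set
\[
\Psi_\omega(x,z)=\sum_{i,j}\omega_{ij}
\bigl(\rho-\|(x,\bar z)-(\xi_i,\zeta_j)\|\bigr)_+ .
\]
These maps are $1$-Lipschitz and vanish at $z=0$. They define $2^M$ members of
$\mathcal C_L$ with zero initial condition. At $x=\xi_i$ and at a pair $(t,\mu)$
with $\bar z=\zeta_j$, the field equals $\rho\,\omega_{ij}$.

\step{Step 2: a family of trajectories}
Pack $\mP$ with $M'\asymp\rho^{-p}$ cubes of radius $2\rho$ and centers $c_j$.
Let $\chi(v)=\min\{1,(2-\|v\|)_+\}$. Fix a smooth function $\vartheta$ with
$\vartheta(0)=0$ and $\vartheta=1$ on $[\frac12,1]$. Over the $j$-th cube, use
the coordinates $y_0=4t-3$ and $(y_1,\dots,y_p)=(\mu-c_j)/\rho$. For
$\omega\in\{0,\dots,p\}^{M'}$, define there
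\[
z_1(t;\mu)=\rho\,\vartheta(t)\,\chi(y_1,\dots,y_p)\,y_{\omega_j}.
\]
Put $z_1=0$ outside the cubes and $z_2=\dots=z_n=0$. Take $f=\dot z$, $\Phi=0$
and $\Psi(x,z)=z_1$. Both $z$ and $\dot z$ are bounded and Lipschitz, uniformly
in $\rho$ and $\omega$. We obtain $(p+1)^{M'}$ members of $\mathcal C_L$ with
zero initial condition, and
\begin{equation}\label{eq:plateau}
u_h=\rho\,y_{\omega_j}\qquad\text{on the box }\|(y_0,\dots,y_p)\|\le1
\text{ over the $j$-th cube}.
\end{equation}

\step{Step 3: proof of (a) and (b)}
In each of the two families, distinct members differ by at least $\rho>2\eps$ at
some point. A model is therefore $\eps$-accurate for at most one member, and
Lemma~\ref{lem:count} gives (a).

For (b), suppose that every member of the first family has a model as in (b)
with a decoder of size at most $W\le M$. By (A1) and the depth bound, these
decoders are $\eps^{-C}$-Lipschitz on inputs of norm at most $2\eps^{-\kappa}$.
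For each of the $O(\rho^{-m})$ points $\zeta_j$, take the latent state of the
model at a pair $(t,\mu)$ with $\bar z=\zeta_j$. Round it to a grid of spacing
$\eps^{C+1}$, which changes the decoded field by at most $\eps$. Since
$2\eps<\rho/2$, the decoder and the rounded states determine $\omega$. By
Lemma~\ref{lem:count},
\[
M\le C\Lambda(W+r\rho^{-m}).
\]
As $d\ge1$, we have $\Lambda\rho^{-m}=o(M)$, and (b) follows.

\step{Step 4: proof of (c)}
Fix a feedback-free network $\dyn$ with values in $\R^r$, $r\le p$. For each
$j$, apply the Borsuk--Ulam theorem to
$(t,\mu)\mapsto\int_0^t\dyn(\tau,\mu)\,d\tau$ on the boundary of the box
in~\eqref{eq:plateau}. It gives two points $\pm y$ with the same image. Choose an
index $i_j$ with $|y_{i_j}|=1$. This index depends only on $\dyn$ and $j$.

In the second family the initial latent state does not depend on $\mu$. So every
model with this dynamics network predicts the same field at the two points. If
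$\omega_j=i_j$, the true fields there differ by $2\rho>2\eps$. Hence $\dyn$ can be
part of an accurate model only if $\omega_j\ne i_j$ for all $j$, that is, for at
most $p^{M'}$ members. At least $(1+1/p)^{M'}$ different dynamics networks are
needed, and Lemma~\ref{lem:count} gives (c).

\step{Step 5: a family of initial conditions}
Let $k=m_0$ and $\rho=3(k+1)\eps$. Let $\Sigma$ be the $k$-skeleton of the
simplex spanned by the unit vectors of $\R^{2k+3}$. Let $\mathcal A$ be the
finite set of ordered pairs of disjoint $k$-faces. We build bi-Lipschitz sheets
that contain, in each cell, a prescribed pair of faces.

Fix two $k$-simplices $A_\pm\subset\R^k$ whose closed $1$-neighborhoods $A_\pm^1$
are disjoint and lie in $(-R,R)^k$, where $R=R(k)$. For
$\alpha=(E_+,E_-)\in\mathcal A$, choose a Lipschitz map
$h_\alpha:\R^k\to\R^{2k+3}$ that vanishes outside $(-R,R)^k$ and agrees on
$A_\pm^1$ with an affine injection taking $A_\pm$ onto $E_\pm$. The affine hulls
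of $E_+$ and $E_-$ are disjoint, so $h_\alpha$ is bi-Lipschitz on the compact set
$A_+^1\cup A_-^1$. Put $\lambda(y)=\min\{1,\dist(y,A_+\cup A_-)\}$ and
\[
G_\alpha(y)=\bigl(\lambda(y)y,\ 1-\lambda(y),\ h_\alpha(y)\bigr)\in\R^{3k+4}.
\]
This map is Lipschitz and equals $(y,0,0)$ outside $(-R,R)^k$. It is also
bi-Lipschitz. For two points of $A_+^1\cup A_-^1$, use the last block. Otherwise,
one of the two points, say $y$, has $\lambda(y)=1$, and
\[
y-y'=\bigl(\lambda(y)y-\lambda(y')y'\bigr)
-\bigl(\lambda(y)-\lambda(y')\bigr)y'.
\]
The last term vanishes unless $\|y'\|\le R$. Thus
$\|y-y'\|\le(1+R)\|G_\alpha(y)-G_\alpha(y')\|$.

Place in $[0,1]^k$ a number $M''\asymp\rho^{-k}$ of cubes of radius $R\rho$,
whose centers $c_j$ are at least $10R\rho$ apart. For
$\omega\in\mathcal A^{M''}$, define
\[
H_\omega(\zeta)=(c_j,0,0)+\rho\,G_{\omega_j}\bigl((\zeta-c_j)/\rho\bigr)
\]
on the $j$-th cube, and $H_\omega(\zeta)=(\zeta,0,0)$ elsewhere. These maps are
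Lipschitz, uniformly in $\rho$ and $\omega$, and so are their inverses. Indeed,
unless two points lie in different cubes, a single rescaled $G_\alpha$ describes
$H_\omega$ at both. Points in different cubes are at least $8R\rho$ apart, while
the first block of $H_\omega$ moves each point by at most $R\rho$.

Fix Lipschitz functions $\psi_i$ on $\overline\Omega$ with
$\psi_i(x_l)=\ind_{i=l}$ for $i,l\le3k+4$. Take $f=0$,
$z(t;\mu)=(\mu_1,\dots,\mu_k,0,\dots,0)$ and
\[
\Psi_\omega(x,z)=\sum_{i=1}^{3k+4}\psi_i(x)\,H_\omega(\bar z)_i,
\]
where now $\bar z$ is $(z_1,\dots,z_k)$ truncated to $[0,1]^k$. The first $3k+4$
nodal values are the components of $H_\omega(\bar z)$. Hence $z(0;\mu)$ is a
Lipschitz function $\Phi$ of $u_{0,h}(\mu)$, and all these problems belong to
$\mathcal C_L$ for $L\ge L_0$.

\step{Step 6: proof of (d)}
Fix an encoder with values in $\R^r$, $r\le2k$. For $w\in\Sigma$, let $v_j(w)$ be
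the nodal vector of the combination of the $\psi_i$ with coefficients
$(c_j,\rho,\rho w)$. It does not depend on $\omega$. By the van Kampen--Flores
theorem, there are $\alpha_j=(E_+,E_-)\in\mathcal A$ and $w_\pm\in E_\pm$ with
$\enc(v_j(w_+))=\enc(v_j(w_-))$.

Suppose that $\omega_j=\alpha_j$. Since $\lambda=0$ on $A_\pm$, both vectors
$v_j(w_\pm)$ occur as initial conditions. They receive the same latent state, yet
at some node they differ by $\rho\|w_+-w_-\|\ge\rho/(k+1)>2\eps$. No decoder is
then accurate at $t=0$. So one encoder serves at most $(|\mathcal A|-1)^{M''}$
of the $|\mathcal A|^{M''}$ problems, and Lemma~\ref{lem:count} gives (d).
\end{proof}

\subsection{Proof of the result for signals}\label{app:signals}

\begin{proof}[Proof of Theorem~\ref{thm:signals}]
\step{Step 1: upper bound}
Steps 1 and 2 of Appendix~\ref{app:upper} apply with $n$ in place of $m$ and
$m_0$, because all latent states lie in $K$. They give the decoder and the
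encoder. Lemmas~\ref{lem:lookup} and~\ref{lem:transfer}, applied to $f$, give a
network of size $O(\delta^{-(n+p+1)}/J)$ with
\[
\|\dyn(t,s,\nu)-f(t,\zeta;\nu)\|\le C(\delta+\|s-\zeta\|)
\qquad\text{for }\zeta\in K,\ \|s-\zeta\|\le1.
\]
As long as $e(t)=\|s(t;\mu)-z(t;\mu)\|\le1$, we have
$e(t)\le C\delta+C\int_0^te$. Gronwall's inequality gives $e\le C\delta$. For
small $\delta$, the solution therefore exists on $I$ and obeys this bound.

Since $\mu$ is $L$-Lipschitz, $\dot z$ is $C$-Lipschitz in time. The Euler errors
thus satisfy $e_{k+1}\le(1+C\Delta t)e_k+C\Delta t(\delta+\Delta t)$ as long as
$e_k\le1$. By induction, $e_k\le C\delta$ when $\Delta t\le\delta$. Conclude
with~\eqref{eq:decoder}.

\step{Step 2: steering the latent state}
Fix Lipschitz functions $\beta_1,\dots,\beta_n\ge0$ with unit integral, supported
in disjoint closed subintervals of $(0,\frac14)$. Let
$f^0(t,z;\nu)=\nu_1(\beta_1(t),\dots,\beta_n(t))$ and $z(0)=0$. If $\mu_1=a_i$ on
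the support of $\beta_i$ for each $i$, then $z(\frac12)=a$. For $L\ge L_0$,
piecewise linear $L$-Lipschitz signals thus bring $(z(\frac12),\mu(\frac12))$ to
any point of $[0,1]^{n+p}$.

Use $f^0$ with the decoders from Step~1 of Appendix~\ref{app:lower}, now with
$\bar z=z$ and $\Theta=[\frac12,1]^n$. Lemma~\ref{lem:count} gives the lower
bound $c\eps^{-(d+n)}/\Lambda$.

\step{Step 3: a family of vector fields}
Let $q=\lfloor1/(200\eps)\rfloor$ and $\rho=1/(2q)\ge100\eps$. Divide
$[\frac12,1]$ into $q$ intervals of length $\rho$. Let $b_i$ be the symmetric
tent of height one on the $i$-th interval, so that $\int b_i^2=\rho/3$. Pack
$[0,1]^{n+p}$ with $M\asymp\rho^{-(n+p)}$ cubes of radius $2\rho$ and centers
$(a_j,c_j)$. For $\omega\in\{0,1\}^{q\times M}$, set
\[
f_\omega(t,z;\nu)=f^0(t,z;\nu)+\mathbf e_1\sum_{i,j}\omega_{ij}\,b_i(t)\,
\chi\Bigl(\frac{(z,\nu)-(a_j,c_j)}\rho\Bigr)\,(\nu-c_j)_1,
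\]
where $\mathbf e_1$ is the first unit vector and $\chi$ is the cutoff of
Appendix~\ref{app:lower}. The last factor is at most $2\rho$ in modulus on the
support of the cutoff. Hence $f_\omega$ is bounded and Lipschitz, uniformly in
$\rho$ and $\omega$. With $z(0)=0$ and $\Psi(x,z)=z_1$, we obtain members of
$\mathcal C_L^{\mathrm{sig}}$.

For $N\ge8$, the Varshamov--Gilbert lemma~\cite[Lemma~2.9]{Tsy} provides at least
$2^{N/8}$ binary words of length $N$ at mutual Hamming distance at least $N/8$.
Apply it with $N=qM$, and let $\omega\ne\omega'$ be two of the words. For some
$j$, they differ at $q/8$ or more indices $i$. Steer to $(a_j,c_j)$ at time
$\frac12$, and continue with the $2$-Lipschitz signal
\[
\mu(t)=c_j+\mathbf e_1\,\rho\sum_i(\omega_{ij}-\omega'_{ij})\,b_i(t).
\]
On $[\frac12,1]$, both latent trajectories have speed at most $2\rho$. They stay
within $\rho$ of $a_j$, so the $j$-th cutoff equals one and the others vanish.
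At $t=1$ the two fields differ by
\[
\rho\sum_i(\omega_{ij}-\omega'_{ij})^2\int b_i^2
\ge\frac{\rho^2q}{24}=\frac\rho{48}>2\eps.
\]
Each word therefore needs its own model. Lemma~\ref{lem:count} gives the lower
bound $c\,qM/\Lambda\asymp\eps^{-(n+p+1)}/\Lambda$.
\end{proof}

\subsection{Proof of the result for real weights}\label{app:real}
We use the following form of~\cite[Theorem~3.1]{VYS}. In a fixed dimension, let
$N\ge2$ points of norm at most $R$ be $\delta$-separated, where
$\delta\le1\le R$, and let them carry labels in $\{1,\dots,Y\}$. Then a ReLU
network of width $12$ and depth
\[
O\Bigl(\sqrt{N\log N}+\sqrt{N/\log N}\,\log(NRY/\delta)\Bigr)
\]
reproduces the labels. We also use that $N\ge1$ real polynomials of degree at
most $q\ge1$ in $W$ variables have at most $(CqN)^W$ sign
patterns~\cite[Theorem~6.2.1]{Mat02}.

\begin{proof}[Proof of Proposition~\ref{prop:real}]
\step{Step 1: upper bound}
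Consider the setting of Lemma~\ref{lem:lookup}, where we may assume
$\log M\asymp J$, and fix a constant $C_2$. At good points,
$\delta\lfloor y/\delta\rfloor$ is computed by bisection, with bounded width and
depth $O(J)$. There are $O(M)$ points of $\delta\Z^D$ within $(C_2+2)\delta$ of
$S$. Memorize the integers $\lfloor g/\delta\rfloor$ at these points, and apply
Lemma~\ref{lem:median}. The result has bounded width, size $O(\sqrt{MJ})$, and
error $O(\delta)$ within distance $C_2\delta$ of $S$.

Use this in place of Lemma~\ref{lem:lookup} in Appendix~\ref{app:upper}, with the
fixed-mesh encoder. The encoder and the $G_k$ are evaluated only on their sets
$S$. For the decoder, let $C_2$ be the constant in the latent error. Compute each
$\pi_k$ by bisection. Evaluate the $G_k$ one after another, carrying along
$(t,\mu)$ and a running sum, so that the width stays bounded. The decoder then
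has size $O(2^{J(d+m)/2}\sqrt J)$ and the encoder has size
$O(2^{Jm_0/2}\sqrt J)$. The dynamics network has size
$O(J^2+\sum_k\sqrt{M_kJ})$. This is $O(2^{Jp/2}\sqrt J)$ for $p\ge2$ and
$O(J^22^{J/2})$ for $p=1$. The total is $O(2^{J\gamma/2}\sqrt J)$.

Finally, replace each ReLU by a rescaled network from (A2). As $\eta\to0$, the
resulting $\sigma$-networks converge uniformly on bounded sets, and their size is
larger by a bounded factor. This proves (a).

\step{Step 2: lower bound}
Take the family from Step~1 of Appendix~\ref{app:lower} if $\gamma=d+m$, and that
from Step~2 otherwise. In either case there are $M\asymp\eps^{-\gamma}$ test
points $(x,t,\mu)$ at which the fields realize every pattern in $\{0,\rho\}^M$,
with $\rho=5\eps$. For the second family, these are the points with $t=1$ and
$\mu=c_j$. The fields of the first family are $1$-Lipschitz in $t$, so moving a
test time to the nearest grid time changes the value by at most $\eps$.
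Comparing the outputs of accurate models with $\rho/2$ must therefore produce all
$2^M$ patterns.

Suppose that these models have total size at most $W\le M$. After the deletions
in Lemma~\ref{lem:count}, there are at most $\eps^{-CW}$ choices for the graph of
the model and for $N_{\Delta t}$. Fix one. We use the standard sign-pattern
argument for VC dimension. Order the at most $W$ hidden neurons so that each
depends only on earlier ones, which is possible because there is no feedback.
Each neuron is evaluated at most $MN_{\Delta t}$ times. Once the signs of all
evaluations of earlier neurons are fixed, its pre-activations are polynomials of
degree at most $W$ in the weights. The same holds for the $M$ outputs once all
signs are fixed. Applying the sign-pattern bound at most $W+1$ times, we get at
most $(CWMN_{\Delta t})^{W(W+1)}$ output patterns. Hence $2^M\le\eps^{-CW^2}$,
that is, $W\ge c\sqrt{M/\Lambda}$. This proves (b).
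\end{proof}

\end{document}
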